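\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ax}[1]{\textbf{(#1)}}

\begin{document}
\title{Reducibility to subsocieties in elections with ranked ballots: Arrow's theorem and majority rule without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A voting rule is reducible to subsocieties if its outcome is unchanged when every ballot is replaced by the outcome for the remaining voters. Woeginger used this axiom to characterize majority rule for two candidates, and Krukowski extended the characterization to choose-one ballots. We show that for ranked ballots it can take the place of Arrow's independence axiom. If ballots and outcomes are weak orders of at least three candidates, then under every unanimous, weakly Paretian, reducible rule a lone voter can veto arbitrarily many identical ballots, on every pair of candidates with at most one exception. One exception can occur. We then treat an arbitrary finite set of yes/no/abstain ballots, with outcomes in the same set. It admits a strongly Paretian, reducible, veto-free rule if and only if it is closed under issue-wise majority, and majority is the only such rule that is neutral in an issue-wise sense. For strongly Paretian rules that depend only on vote shares, the veto theorem and the existence criterion need reducibility only in large electorates.
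\end{abstract}

\section{Introduction}
\label{section:intro}

``If all mankind minus one were of one opinion, and only one person were of the contrary opinion, mankind would be no more justified in silencing that one person, than he, if he had the power, would be justified in silencing mankind.'' The last clause of this sentence from John Stuart Mill's ``On Liberty'' suggests a modest test for a voting rule: a single dissenter should not be able to hold out against a united electorate of every size. All the usual methods pass the test. This paper is about an axiom which, for ranked ballots, makes passing it impossible.

The axiom comes from the study of two-candidate elections. In 1952 May \cite{May} characterized majority rule by anonymity, neutrality and positive responsiveness. Among the proposed substitutes for the last condition is Woeginger's \emph{reducibility to subsocieties} \cite{Woeginger}. Let each of $n$ voters leave the room in turn, record the decision of those who stay, and treat the $n$ recorded decisions as ballots in a new election. The axiom asks that the new election have the same outcome as the original one:
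$$f(P)=f\big(f(P^{-1})|\ldots|f(P^{-n})\big).$$
Woeginger proved that majority rule is the only neutral, Pareto optimal rule with this property. Krukowski \cite{Krukowski} carried the result over to any number of candidates. In his model each voter names one candidate or abstains, and the rule he characterizes elects the candidate with the most votes.

The real difficulties of multi-candidate elections begin when voters rank the candidates. Pairwise majorities may then form a cycle, and Arrow's theorem \cite{Arrow} shows that a Paretian rule which always returns a ranking must be dictatorial or violate independence of irrelevant alternatives. Reducibility is an attractive replacement for independence. It does not prevent the verdict on one pair of candidates from depending on opinions about the others, and it rules out a fixed dictator, since it forces two voters to be treated symmetrically. We ask whether it leads to a satisfactory extension of majority rule to ranked ballots, and if not, for which kinds of ballots it does.

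Earlier answers to such questions rest on other axioms:
\begin{itemize}
\item In 1995 Maskin \cite{Maskin}, and in 2008 Dasgupta and Maskin \cite{DasguptaMaskin}, showed that majority rule works on every preference domain on which some anonymous, neutral, Paretian and independent rule works.
\item In 2006 Goodin and List \cite{GoodinList} extended May's theorem, with positive responsiveness, to choose-one ballots.
\item In 2007 Nehring and Puppe \cite{NehringPuppe}, studying strategy-proof rules which decide issue by issue, identified median spaces as the domains on which majority voting is consistent. Puppe and Slinko \cite{PuppeSlinko} developed the corresponding theory of Condorcet domains.
\item Holliday and Pacuit \cite{HollidayPacuit} characterized Minimax voting on three candidates, up to tie-breaking, by adding axioms on spoilers and on participation to those of May.
\item In 2026 Lederer \cite{Lederer} gave an impossibility theorem for anonymous Paretian rank aggregation in which the role of independence is played by strategy-proofness.
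\end{itemize}
The reducibility equation is also known in analysis, where it is used to extend a mean from $n-1$ to $n$ variables \cite{ALM,LawsonLim}. We borrow from that literature the idea of iterating the passage to subsocieties.

Our first result is a counterpart of Arrow's theorem (Theorem \ref{Arrow}). Let ballots and outcomes be arbitrary weak orders of $m\geqslant3$ candidates, and let the rule be unanimous, weakly Paretian and reducible. Then for every pair of candidates, with at most one exception, there are ballots $x$ and $y$ such that $x$ strictly prefers one candidate of the pair, and yet a single $y$ stops any number of copies of $x$ from imposing that preference. Under the strong Pareto principle the single $y$ even imposes the opposite preference. We assume neither independence, nor anonymity, nor neutrality, nor any form of monotonicity. The ballots $x$ and $y$ may contain ties. The bound of one exceptional pair is attained (Theorem \ref{sharp}).

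Our second result finds all the finite domains that escape this conclusion under the strong Pareto principle (Theorem \ref{domains}). A set of yes/no/abstain ballots admits a strongly Paretian, reducible, veto-free rule with values in that set if and only if it is closed under majority voting on each issue. This yields characterizations of Condorcet domains and of median spaces in which independence plays no part (Corollary \ref{Condorcet}). If the rule is also neutral between the two sides of the issues, it must be majority rule (Theorem \ref{May}).

One might suspect that these results come from applying the axiom to societies of two or three people. For strongly Paretian rules that depend only on vote shares, we show that the veto theorem and the domain criterion remain true when reducibility is required only above some electorate size, however large (Theorems \ref{ArrowLarge} and \ref{domains}).

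\section{Beyond choose-one ballots: a mathematical toolbox}
\label{section:toolbox}

Let $E$ be a finite set of \emph{issues}. A \emph{ballot} is a vector $x\in\{-1,0,1\}^E$, where $x_e=0$ means indifference on the issue $e$. Two ballots $x,y$ are \emph{opposed on} $e$ if $x_e=-y_e\neq0$. A \emph{domain} is a nonempty set $D$ of ballots. A \emph{profile} over $D$ is a matrix $P=(P_1|\ldots|P_n)$ with columns in $D$, and a \emph{rule} on $D$ is a map
$$f:\bigcup_{n\geqslant1}D^n\longrightarrow D.$$
As in \cite{Woeginger,Krukowski}, outcomes are objects of the same kind as ballots, so that they can be voted on again. We write $P^{-l}$ for $P$ with its $l$-th column deleted, and $\Sigma_e(P)$ for the sum of row $e$ of $P$. \emph{Majority rule} is given by
$$\Maj(P)_e:=\sgn\Sigma_e(P).$$
Its values need not lie in $D$.

For ranked ballots, the issues are the pairs of candidates, each pair with a fixed orientation $e=(a,b)$. We put $x_e=1,0,-1$ according as $a\succ b$, $a\sim b$ or $b\succ a$ on the ballot $x$. The orientation is immaterial. The domain of all weak orders (complete and transitive relations) on $m$ candidates is denoted by $\W_m$.

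We use the following axioms.

\begin{description}
\item[\hspace{0.4cm} Reducibility to subsocieties (RS).] For every profile $P$ with $n\geqslant2$ voters we have $f(P)=f(T(P))$, where
$$T(P):=\big(f(P^{-1})|\ldots|f(P^{-n})\big).$$

\item[\hspace{0.4cm} Unanimity and weak Pareto (WP).] We have $f(x|\ldots|x)=x$ for every $x\in D$ and every number of voters. Moreover, if all ballots in $P$ have the same nonzero value on an issue, then $f(P)$ has that value too.

\item[\hspace{0.4cm} Pareto optimality (PO).] If no two ballots in $P$ are opposed on $e$, then $f(P)_e=\Maj(P)_e$. This is the strong Pareto principle, including Pareto indifference. It implies \ax{WP}.

\item[\hspace{0.4cm} No veto (NV).] For $k\geqslant0$ let
$$g_k(x,y):=f(\underbrace{x|\ldots|x}_{k}|y).$$
An issue $e$ is \emph{veto-free} if for all $x,y\in D$ with $x_e\neq0$ we have $g_k(x,y)_e=x_e$ for all sufficiently large $k$. The axiom says that every issue is veto-free.
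\end{description}

The last axiom is Mill's test. It is a very special case of the Archimedean, or continuity, axiom of Smith \cite{Smith} and Young \cite{Young}: the large group is unanimous, and the small group has one member.

We call $(x,y)$ an \emph{upset of order $k$} on the issue $e$ if $g_k(x,y)$ and $x$ are opposed on $e$. Since $D$ is finite, the orders of the upsets on a veto-free issue are bounded. The first lemma records what reducibility says about a lone dissenter.

\begin{lemma}
\label{recursion}
Let $f$ satisfy \ax{WP} and \ax{RS}. Then $g_0(x,y)=y$, $g_1(x,y)=g_1(y,x)$ and
\begin{equation}
\label{rec}
g_k(x,y)=g_k\big(g_{k-1}(x,y),x\big)\qquad\text{for }k\geqslant1.
\end{equation}
If $g_k(x,y)_e=x_e\neq0$, then $g_j(x,y)_e=x_e$ for all $j\geqslant k$. If $f$ satisfies \ax{PO} and $g_k(x,y)_e=0\neq x_e$, then $g_j(x,y)_e=x_e$ for all $j>k$.
\end{lemma}
\begin{proof}
Deleting one of the first $k$ voters gives the outcome $g_{k-1}(x,y)$, and deleting the last one gives $x$. This proves \eqref{rec}, whose case $k=1$ is the symmetry of $g_1$. The remaining statements follow by induction, applying \ax{WP} or \ax{PO} to the right-hand side of \eqref{rec}.
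\end{proof}

We refer to the second sentence of the lemma as \emph{persistence}. Next we describe how majority rule behaves on subsocieties.

\begin{lemma}
\label{majority}
For a profile $P$ with $n\geqslant2$ voters let $M(P):=(\Maj(P^{-1})|\ldots|\Maj(P^{-n}))$.
\begin{enumerate}
\item If $\Sigma_e(P)=0$, then row $e$ of $M(P)$ is the negative of row $e$ of $P$.
\item If $\Maj(P)_e=\sigma\neq0$, then row $e$ of $M(P)$ has entries in $\{0,\sigma\}$, not all zero. If $n\geqslant3$, then all entries in row $e$ of $M^3(P)$ equal $\sigma$.
\end{enumerate}
In particular, $\Maj(M(P))=\Maj(P)$.
\end{lemma}
\begin{proof}
The first statement is immediate. For the second, let $\sigma=1$. Deleting a voter lowers $\Sigma_e$ by at most one, so no entry is negative. If $\Sigma_e(P)\geqslant2$, all entries are positive. If $\Sigma_e(P)=1$, some voter is not in favour, and deleting that voter gives a positive entry. It follows that row $e$ of $M^2(P)$ has no negative entries and at least $n-1$ ones. For $n\geqslant3$ its sum is at least $2$, so row $e$ of $M^3(P)$ consists of ones.
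\end{proof}

\section{Reducibility and the veto of a lone voter}
\label{section:arrow}

A set $\Delta\subseteq D$ is \emph{$f$-closed} if $f$ maps all profiles over $\Delta$ into $\Delta$. Under \ax{WP}, the set of all ballots with prescribed nonzero values on prescribed issues is $f$-closed. The key to this section is that a guarantee about very large societies, namely the absence of a veto, determines the outcome in certain societies of two.

\begin{lemma}
\label{leaf}
Let $f$ satisfy \ax{WP} and \ax{RS}, and let $e$ be veto-free. Let $\Delta$ be an $f$-closed set containing exactly one ballot $u$ with $u_e=1$ and exactly one ballot $t$ with $t_e=0$. Suppose that $\{u,t,s^*\}$ is $f$-closed for some $s^*\in\Delta$ with $s^*_e=-1$. Then $f(u|s)=t$ for every $s\in\Delta$ with $s_e=-1$.
\end{lemma}
\begin{proof}
All ballots in this proof belong to $\Delta$, and all upsets are on $e$. The pair $(u,s^*)$ is an upset of order $0$. Choose $k\geqslant1$ so that $k-1$ is the largest order of an upset. It suffices to prove that $k=1$. Indeed, $g_1(u,s)=g_1(s,u)$ is then opposed on $e$ neither to $u$ nor to $s$, so it equals $t$.

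\medskip\noindent
\textbf{Step 1:} \emph{If $x_e\neq0$ and $g_k(x,y)=t$, then $g_k(t,x)_e=g_{k-1}(t,x)_e=x_e$.}

Since $e$ is veto-free, there is a least $j>k$ with $g_j(x,y)\neq t$. There are no upsets of order $j$, so $g_j(x,y)_e=x_e$. By \eqref{rec} we have $g_j(x,y)=g_j(t,x)$, and hence $g_j(t,x)_e=x_e$.

Now suppose that $g_i(t,x)_e=x_e$ for some $i\geqslant k$, and put $z=g_{i-1}(t,x)$. By \eqref{rec} we have $g_i(z,t)_e=x_e$. Unanimity excludes $z=t$. If $z_e=-x_e$, then $(z,t)$ is an upset of order $i$, which is impossible. Thus $g_{i-1}(t,x)_e=x_e$. Descending from $i=j$ to $i=k$ proves the claim.

\medskip\noindent
\textbf{Step 2:} \emph{If $(x,y)$ is an upset of order $k-1$ and $z=g_{k-1}(x,y)$, then $g_k(x,y)=t$, and $(z,x)$ is also an upset of order $k-1$.}

The ballot $g_k(x,y)=g_k(z,x)$ is opposed on $e$ neither to $x$ nor to $z$, so it equals $t$. Put $z'=g_{k-1}(z,x)$, so that $g_k(z',z)=t$ by \eqref{rec}. The weak Pareto principle excludes $z'_e=z_e$. Step 1, applied to the pair $(z,x)$, gives $g_k(t,z)\neq t$, which excludes $z'=t$. Hence $z'_e=-z_e$, as claimed.

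\medskip
Applying Step 2 once or twice to any upset of order $k-1$ produces one of the form $(s,u)$ with $s_e=-1$. Then $g_{k-1}(s,u)=u$, and one more application shows that $(u,s)$ is an upset of order $k-1$ as well. Steps 2 and 1, applied to $(u,s)$, give
\begin{equation}
\label{tu}
g_{k-1}(t,u)=g_k(t,u)=u.
\end{equation}

\medskip\noindent
\textbf{Step 3:} \emph{The case $\Delta=\{u,t,s^*\}$.}

Here $s=s^*$, and we have shown that $g_{k-1}(z,u)=u$ for every $z\in\Delta$. If $k\geqslant2$, then
$$g_{k-1}(u,s)=g_{k-1}\big(g_{k-2}(u,s),u\big)=u,$$
although $(u,s)$ is an upset of order $k-1$. So $k=1$. Now \eqref{tu} gives $g_1(u,t)=g_1(t,u)=u$, and by persistence $g_j(u,t)=u$ for all $j\geqslant1$. Since $g_0(t,u)=u$, induction with \eqref{rec} yields
\begin{equation}
\label{tuall}
g_j(t,u)=u\qquad\text{for all }j\geqslant0.
\end{equation}

\medskip\noindent
\textbf{Step 4:} \emph{The general case.}

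Step 3, applied to the $f$-closed set $\{u,t,s^*\}$, shows that \eqref{tuall} holds. Suppose that $k\geqslant2$. Both $(u,s)$ and $(s,u)$ are upsets of order $k-1\geqslant1$, so by persistence $g_1(u,s)_e\neq1$ and $g_1(s,u)_e\neq-1$. As $g_1$ is symmetric, $g_1(u,s)=t$. Then $g_2(u,s)=g_2(t,u)=u$, and so $g_j(u,s)=u$ for all $j\geqslant2$. Thus $(u,s)$ is not an upset of any positive order, a contradiction.
\end{proof}

\begin{theorem}
\label{Arrow}
Let $m\geqslant3$ and let $f$ be a rule on $\W_m$ satisfying \ax{WP} and \ax{RS}. Then at most one pair of candidates is veto-free. For every other pair $e$ there are $x,y\in\W_m$ with $x_e\neq0$ such that
$$f(\underbrace{x|\ldots|x}_{k}|y)_e\neq x_e\qquad\text{for every }k\geqslant1.$$
If $f$ satisfies \ax{PO}, the left-hand side equals $-x_e$ for every $k\geqslant1$.
\end{theorem}
\begin{proof}
The last two statements follow from the first by Lemma \ref{recursion}. Suppose that two different pairs are veto-free. We consider only ballots which rank all candidates outside these pairs at the bottom, in a fixed strict order, and we omit those candidates from the notation. By \ax{WP}, such ballots form an $f$-closed set.

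\medskip\noindent
\textbf{Case 1: The pairs are $\{a,b\}$ and $\{a,c\}$.}

Let $\Delta$ be the $f$-closed set of ballots with $b\succ c$. Its five elements are
\begin{gather*}
u:\ a\succ b\succ c,\qquad t:\ a\sim b\succ c,\qquad s^*:\ b\succ a\succ c,\\
t':\ b\succ c\sim a,\qquad u':\ b\succ c\succ a.
\end{gather*}
The sets $\{u,t,s^*\}$ and $\{u',t',s^*\}$ are cut out of $\Delta$ by the conditions $a\succ c$ and $b\succ a$ respectively, so they are $f$-closed. Lemma \ref{leaf} for the issue $(a,b)$ gives $f(u|u')=t$. For the issue $(c,a)$ it gives $f(u'|u)=t'$. This contradicts the symmetry of $g_1$.

\medskip\noindent
\textbf{Case 2: The pairs $\{a,b\}$ and $\{c,d\}$ are disjoint.}

Let $\Delta$ be the $f$-closed set of ballots with $c\succ a$ and $b\succ d$. By transitivity, the only ballots in $\Delta$ which rank $a$ at least as high as $b$ are
$$u:\ c\succ a\succ b\succ d,\qquad t:\ c\succ a\sim b\succ d.$$
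Together with $c\succ b\succ a\succ d$ they form the $f$-closed set of ballots with $c$ strictly first and $d$ strictly last among the four candidates. Likewise, the only ballots in $\Delta$ which rank $d$ at least as high as $c$ are
$$u':\ b\succ d\succ c\succ a,\qquad t':\ b\succ d\sim c\succ a,$$
and together with $b\succ c\succ d\succ a$ they form an $f$-closed set. Lemma \ref{leaf} for the issues $(a,b)$ and $(d,c)$ gives $f(u|u')=t$ and $f(u'|u)=t'$, the same contradiction.
\end{proof}

In particular, if $f$ treats all candidates alike, then no pair is veto-free.

It is instructive to see how the rule of \cite{Krukowski} escapes. On a domain containing the zero ballot, define the \emph{plurality rule over ballots} as follows: it returns the nonzero ballot which is cast more often than every other nonzero ballot, and it returns $0$ if there is no such ballot. This rule is unanimous and satisfies \ax{NV}. It also satisfies \ax{RS}, by the main theorem of \cite{Krukowski} with the nonzero ballots as candidates. On $\W_m$, however, it turns the ballots $a\succ b\succ c$ and $b\succ a\succ c$ into total indifference, and so it violates the weak Pareto principle.

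The next theorem shows that the assumptions of Theorem \ref{Arrow} are consistent and that the exceptional pair can occur.

\begin{theorem}
\label{sharp}
For every $m\geqslant3$ and every pair $e=(a,b)$ there is an anonymous rule $f$ on $\W_m$ which satisfies \ax{PO} and \ax{RS}, and for which $f(P)_e=\Maj(P)_e$ for all $P$. In particular, $e$ is veto-free.
\end{theorem}
\begin{proof}
For every preorder $\unrhd$ on the candidates, with strict part $\rhd$, fix a weak order $w(\unrhd)$ which retains all its strict comparisons and all its equivalences, and in which $a\sim b$ if neither $a\rhd b$ nor $b\rhd a$. Such a weak order exists. If $a$ and $b$ are incomparable, merging their equivalence classes creates no cycle, and in either case we may take a linear extension of the relation between the classes.

For a profile $P$, write $c\unrhd_P d$ if every voter ranks $c$ at least as high as $d$. Put $f(x)=x$. Suppose that $f$ has been defined, with the required properties, for $n-1$ voters. Then $T$ is defined on profiles with $n$ voters. By \ax{PO}, every strict comparison and every equivalence of $\unrhd_P$ is retained by $\unrhd_{T(P)}$. Hence the preorders $\unrhd_{T^j(P)}$ increase with $j$ and are eventually equal to a preorder $\unrhd^*_P$. Define
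$$f(P):=w(\unrhd^*_P).$$
This rule is anonymous and satisfies \ax{PO}. It satisfies \ax{RS} because $\unrhd^*_{T(P)}$ and $\unrhd^*_P$ coincide.

Row $e$ of $T(P)$ equals row $e$ of $M(P)$, so Lemma \ref{majority} applies to it. If $\Sigma_e(P)>0$, then $a\rhd_{T(P)}b$ and $f(P)_e=1$. The negative case is symmetric. If $\Sigma_e(P)=0$, then $\Sigma_e(T^j(P))=0$ for all $j$. Neither of $a,b$ is then strictly above the other in $\unrhd^*_P$, and $f(P)_e=0$.
\end{proof}

\section{Reducibility in large electorates}
\label{section:large}

The proof of Lemma \ref{leaf} applies reducibility all the way down to two voters. We now exempt all small societies from the axiom. In exchange we assume \ax{PO} and the first of the following two conditions, which holds for scoring rules, pairwise majority and most other standard methods.

\begin{description}
\item[\hspace{0.4cm} Homogeneity (H).] The outcome depends only on the proportions in which the ballots occur in the profile. This includes anonymity.
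\item[\hspace{0.4cm} Eventual reducibility (ERS).] There is $n_0\geqslant1$ such that $f(P)=f(T(P))$ for every profile $P$ with more than $n_0$ voters.
\end{description}

For the rest of this section $D$ is an arbitrary domain and $f$ satisfies \ax{PO}, \ax{H} and \ax{ERS}. For rational $t\in[0,1]$, let $\varphi_{x,y}(t)$ be the outcome when a share $t$ of the voters cast $x$ and the others cast $y$. For $n>n_0$ and $0<p<n$, reducibility reads
\begin{equation}
\label{twoblocs}
\varphi_{x,y}\Big(\frac pn\Big)=\varphi_{x',y'}\Big(\frac pn\Big),\quad\text{where }\
x'=\varphi_{x,y}\Big(\frac{p-1}{n-1}\Big),\ \ y'=\varphi_{x,y}\Big(\frac{p}{n-1}\Big).
\end{equation}
We call $\frac{p-1}{n-1}$ and $\frac p{n-1}$ the \emph{parents} of $(p,n)$. Functions of $t$ are evaluated at rational points only.

\begin{lemma}
\label{piecewise}
Let $x,y\in D$ and $d\in E$, and put $\psi(t)=\varphi_{x,y}(t)_d$.
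\begin{enumerate}
\item Let $\sigma=\pm1$. If $\psi$ takes the value $\sigma$ but not the value $-\sigma$ on an open interval $I\subseteq(0,1)$, then $\psi=\sigma$ throughout $I$.
\item After removing finitely many points, $(0,1)$ splits into open intervals on each of which $\psi$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{twoblocs} and \ax{PO}, the following two facts hold for $n>n_0$ and $0<p<n$.
\begin{itemize}
\item[(a)] If $\psi$ equals $\sigma\neq0$ at one parent of $(p,n)$ and does not equal $-\sigma$ at the other, then $\psi(p/n)=\sigma$.
\item[(b)] If $\psi(p/n)\neq0$, then $\psi$ has the same value at one of the parents.
\end{itemize}

For the first statement, let $t_0,t\in I$ be rational with $\psi(t_0)=\sigma$. Choose $n_1>n_0$ so that $n_1t_0$ is an integer and $I$ contains all points within $2/n_1$ of the segment between $t_0$ and $t$. Start from $(p,n)=(n_1t_0,n_1)$ and add voters one at a time: an $x$-voter if $p<tn$, and a $y$-voter otherwise. The share $p/n$ moves towards $t$ and stays within $1/n_1$ of the segment. At each step, one parent of the new pair is the previous share and the other parent lies in $I$. By (a), $\psi(p/n)=\sigma$ at every step. From some point on, $p-tn$ stays in $[-t,1-t)$, so it vanishes whenever $tn$ is an integer. Hence $\psi(t)=\sigma$.

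For the second statement, suppose that $\psi$ takes alternating nonzero values at points $t_1<\ldots<t_r$ of $[0,1]$. Write them with a common denominator $n>n_0$. Using (b), replace each of them by a parent with the same value, leaving the points $0$ and $1$ unchanged. Each numerator drops by at most one, so the order is weakly preserved, and neighbouring points stay distinct because their values differ. Repeating this until the denominator is $n_0$, we obtain $r\leqslant n_0+1$. So $\psi$ has finitely many sign changes. Up to finitely many points, $(0,1)$ therefore splits into open intervals on each of which $\psi$ does not take both signs. By the first statement, $\psi$ is constant on each of them.
\end{proof}

\begin{lemma}
\label{twolarge}
Let $f$ satisfy \ax{PO}, \ax{H} and \ax{ERS}, and let $e$ be veto-free. Then $f(x|y)_e=\Maj(x|y)_e$ for all $x,y\in D$.
\end{lemma}
\begin{proof}
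Call $t$ an \emph{upset share} if $\varphi_{x,y}(t)$ and $x$ are opposed on $e$ for some $x,y\in D$. It suffices to show that there is no upset share $t\geqslant\frac12$. Indeed, if $x$ and $y$ are opposed on $e$, then $f(x|y)=\varphi_{x,y}(\frac12)=\varphi_{y,x}(\frac12)$ must then vanish on $e$, and all other cases are covered by \ax{PO}.

Suppose otherwise, and let $\theta\geqslant\frac12$ be the supremum of the upset shares. If $x_e\neq0$, then $\varphi_{x,y}(\frac{k}{k+1})_e=x_e$ for large $k$, because $e$ is veto-free. By the second part of Lemma \ref{piecewise} we get $\theta<1$, and by the first part $\varphi_{x,y}(t)_e=x_e$ on the whole of $(\theta,1)$.

Let $L(x,y)$ and $R(x,y)$ be the constant values of $\varphi_{x,y}$ immediately to the left and to the right of $\theta$. If $\theta$ is rational, let $V(x,y)=\varphi_{x,y}(\theta)$. We have just seen that
\begin{equation}
\label{right}
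R(x,y)_e=x_e\qquad\text{whenever }x_e\neq0.
\end{equation}

The \emph{offset} of $(p,n)$ is $\delta=p-\theta n$. The offsets of $(p-1,n-1)$ and $(p,n-1)$ are then $\delta-(1-\theta)$ and $\delta+\theta$. If $n$ is large and the offset is bounded, then $\varphi_{x,y}(p/n)$ equals $L(x,y)$, $V(x,y)$ or $R(x,y)$ according to the sign of the offset. Thus \eqref{twoblocs} gives each of the following identities for all $x,y\in D$, provided that an offset of the indicated kind occurs for arbitrarily large $n$:
\begin{align}
R(x,y)&=R\big(V(x,y),R(x,y)\big) &&(\delta=1-\theta),\label{id1}\\
R(x,y)&=R\big(L(x,y),R(x,y)\big) &&(0<\delta<1-\theta),\label{id2}\\
V(x,y)&=V\big(L(x,y),R(x,y)\big) &&(\delta=0),\label{id3}\\
L(x,y)&=L\big(L(x,y),R(x,y)\big) &&(-\theta<\delta<0).\label{id4}
\end{align}
If $\theta=r/s$ in lowest terms, every multiple of $1/s$ occurs as an offset for arbitrarily large $n$. If $\theta$ is irrational, every nonempty open interval contains offsets with arbitrarily large $n$.

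For rational $\theta$, the identities \eqref{id1} and \eqref{right} show that $V(x,y)$ is never opposed to $x$ on $e$. So $\theta$ itself is not an upset share, whether it is rational or not. It follows that $\theta>\frac12$. Since $D$ is finite, it also follows that there are $x,y$ such that $x':=L(x,y)$ is opposed to $x$ on $e$. Put $y':=R(x,y)$. By \eqref{right},
$$R(x',y')_e=-x_e\neq R(x,y)_e,$$
so \eqref{id2} fails. This is possible only if $\theta=\frac{s-1}{s}$ for an integer $s$, and $s\geqslant3$ because $\theta>\frac12$.

The offset $-\frac1s$ now lies in $(-\theta,0)$, so \eqref{id4} gives $L(x',y')_e=L(x,y)_e=-x_e$. Thus $L(x',y')$ and $R(x',y')$ both have the value $-x_e$ on $e$. Using \eqref{id3} twice and then \ax{PO}, we find
$$V(x,y)_e=V(x',y')_e=V\big(L(x',y'),R(x',y')\big)_e=-x_e.$$
So $\theta$ is an upset share after all, a contradiction.
\end{proof}

\begin{theorem}
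\label{ArrowLarge}
Let $m\geqslant3$ and let $f$ be a rule on $\W_m$ satisfying \ax{PO}, \ax{H} and \ax{ERS}. Then at most one pair of candidates is veto-free.
\end{theorem}
\begin{proof}
Suppose that two pairs are veto-free, and take the ballots $u,u'$ from the corresponding case in the proof of Theorem \ref{Arrow}. They are opposed on both pairs, so $f(u|u')$ ties both pairs by Lemma \ref{twolarge}. In Case 1 this gives $b\sim a\sim c$, whereas \ax{PO} requires $b\succ c$. In Case 2, \ax{PO} gives $c\succ a\sim b\succ d$, which contradicts $c\sim d$.
\end{proof}

\section{Reducibility on arbitrary domains}
\label{section:domains}

The traditional response to Arrow's theorem is to restrict the ballots or to relax the requirements on the outcome. Both moves amount to changing $D$, and under \ax{PO} we can say exactly which changes succeed. We first prove the analogue of Lemma \ref{twolarge} without anonymity or homogeneity.

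\begin{lemma}
\label{two}
Let $f$ be a rule on any domain $D$ satisfying \ax{PO} and \ax{RS}, and let $e$ be veto-free. Then $f(x|y)_e=\Maj(x|y)_e$ for all $x,y\in D$.
\end{lemma}
\begin{proof}
If the statement fails, then by \ax{PO} it fails for two ballots opposed on $e$. Since $g_1$ is symmetric, there is then an upset of order $1$ on $e$. Let $k\geqslant1$ be the largest order of an upset on $e$, and let $(x,y)$ be an upset of that order. Define ballots
$$z^{0}=y,\qquad z^{1}=x,\qquad z^{j+1}=g_k(z^{j},z^{j-1}).$$
By \eqref{rec}, the ballot $w=g_{k+1}(z^{j},z^{j-1})$ does not depend on $j\geqslant1$. The ballots $z^1$ and $z^2$ are opposed on $e$, and there are no upsets of order $k+1$. Taking $j=1$ and $j=2$, we see that $w_e=0$.

Fix an issue $d$. If $z^{j-1}$ and $z^j$ are not opposed on $d$, then \ax{PO} gives
$$z^i_d=\sgn(z^{j-1}_d+z^j_d)\qquad\text{for all }i>j.$$
Hence on each issue the sequence is either eventually constant or alternates between $1$ and $-1$ forever. On $e$ it must alternate. Otherwise the first non-opposed consecutive pair after $(z^1,z^2)$ would have a nonzero first member, the eventual constant would be nonzero, and \ax{PO} would give $w_e\neq0$.

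As $E$ is finite, the sequence eventually alternates between two ballots $u\neq v$ which are equal or opposed on every issue. They satisfy
$$g_k(u,v)=v,\qquad g_k(v,u)=u.$$
Put $v'=g_{k-1}(u,v)$, so that $g_k(v',u)=v$ by \eqref{rec}. On an issue where $u$ and $v$ are equal, $v'$ agrees with them by \ax{PO}. On an issue $d$ where they are opposed, $v'_d\neq v_d$ would give $g_k(v',u)_d=u_d$ by \ax{PO}, which is false. So $v'=v$, and
$$v=g_k(v',u)=g_k(v,u)=u,$$
a contradiction.
\end{proof}

\begin{theorem}
\label{domains}
For every domain $D$ the following statements are equivalent:
\begin{enumerate}
\item some rule on $D$ satisfies \ax{PO}, \ax{RS} and \ax{NV};
\item some rule on $D$ satisfies \ax{PO}, \ax{H}, \ax{ERS} and \ax{NV};
\item $\Maj(x|y)\in D$ for all $x,y\in D$;
\item $\Maj(P)\in D$ for every profile $P$ over $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 implies statement 3 by Lemma \ref{two}, and statement 2 implies it by Lemma \ref{twolarge}. If statement 4 holds, then $\Maj$ is a rule on $D$. It clearly satisfies \ax{PO}, \ax{H} and \ax{NV}, and it satisfies \ax{RS} by Lemma \ref{majority}. So statement 4 implies statements 1 and 2.

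It remains to deduce statement 4 from statement 3. We use induction on the number $n$ of voters, the cases $n\leqslant2$ being given. For $n\geqslant3$, the inductive assumption shows that $M$ maps $D^n$ into $D^n$. Let $x$ and $y$ be the first columns of $M^3(P)$ and $M^4(P)$. By Lemma \ref{majority}, $x_e=y_e=\Maj(P)_e$ if $\Sigma_e(P)\neq0$, and $x_e=-y_e$ if $\Sigma_e(P)=0$. Hence $\Maj(P)=\Maj(x|y)\in D$.
\end{proof}

The finiteness of $E$ matters here. Identify a number $x\in[0,1]$ with the ballot $(\sgn(x-e))_{e\in[0,1]}$. The arithmetic mean satisfies \ax{PO}, \ax{RS} and \ax{NV}, although this domain is not closed under majority.

Theorem \ref{domains} gives a new description of two classical families of domains. A set of strict linear orders is a \emph{Condorcet domain} if the majority relation of every profile over it is acyclic. A set $X\subseteq\{-1,1\}^E$ is a \emph{median space} if $\Maj(x|y|z)\in X$ for all $x,y,z\in X$. We use the known fact that every Condorcet domain is contained in a set of linear orders which is closed under majority with any odd number of voters, and which is therefore a median space \cite[Lemma 2.1]{PuppeSlinko}. A ballot is \emph{$X$-consistent} if its zeros can be replaced by signs so as to give an element of $X$.

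\begin{corollary}
\label{Condorcet}
Call a domain \emph{admissible} if some rule on it satisfies \ax{PO}, \ax{RS} and \ax{NV}.
\begin{enumerate}
\item A nonempty set $X\subseteq\{-1,1\}^E$ is contained in an admissible domain of $X$-consistent ballots if and only if it is a median space.
\item A nonempty set of strict linear orders is contained in an admissible domain of ballots whose strict preferences are acyclic if and only if it is a Condorcet domain.
\end{enumerate}
\end{corollary}
\begin{proof}
Both necessity claims follow from statement 4 of Theorem \ref{domains}. For the first of them, note that the majority of three elements of $X$ has no zeros.

Let $X$ be a median space. Write $z\circ x$ for the ballot which equals $z$ where $z$ is nonzero and equals $x$ elsewhere, and let
$$D:=\{z\in\{-1,0,1\}^E:\ z\circ x\in X\text{ for every }x\in X\}.$$
Then $D$ contains $X$ and consists of $X$-consistent ballots. For $z,z'\in D$ and $x\in X$, a check on each issue gives
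$$\Maj(z|z')\circ x=\Maj\big(z\circ(z'\circ x)\,\big|\,z'\circ(z\circ x)\,\big|\,x\big)\in X.$$
So $\Maj(z|z')\in D$, and $D$ is admissible by Theorem \ref{domains}.

Given a Condorcet domain, enlarge it to a median space $X$ of linear orders and apply the same construction. Each ballot in $D$ extends to a linear order, so it is acyclic.
\end{proof}

Thus Condorcet's paradox cannot be avoided by asking only for acyclic outcomes. Theorem \ref{domains} says that majority rule works wherever any rule does. To conclude that it is the only rule that works, we add a symmetry between the two sides of the issues.

\begin{description}
\item[\hspace{0.4cm} Issue-wise neutrality (N).] For $Z\subseteq E$, let $\tau_Z$ reverse the signs on the issues in $Z$. Whenever both $P$ and $\tau_ZP$ are profiles over $D$, we have $f(\tau_ZP)=\tau_Zf(P)$.
\end{description}

For a single issue this is May's neutrality. For rankings it is a different requirement from invariance under renaming the candidates. It does not imply independence, as the plurality rule over ballots on $\{-1,0,1\}^2$ shows. The proof below extends the induction on the number of voters used in \cite{Woeginger,Krukowski}.

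\begin{theorem}
\label{May}
A rule on an arbitrary domain satisfies \ax{N}, \ax{PO}, \ax{RS} and \ax{NV} if and only if it is majority rule.
\end{theorem}
\begin{proof}
Whenever $\Maj$ is a rule on $D$, it satisfies the four axioms. Conversely, let $f$ satisfy them. Then $f=\Maj$ for one voter by \ax{PO}, and for two voters by Lemma \ref{two}.

Let $n\geqslant3$ and assume that $f=\Maj$ for $n-1$ voters, so that $T=M$ on $D^n$. Given $P\in D^n$, put $Q=T^3(P)$ and $Z=\{e:\Sigma_e(P)=0\}$. By \ax{RS} we have $f(P)=f(Q)$. By Lemma \ref{majority}, on each issue $e\notin Z$ all ballots of $Q$ have the value $\Maj(P)_e$. Hence $f(P)_e=\Maj(P)_e$ on these issues by \ax{PO}. The same lemma shows that $T(Q)=\tau_ZQ$, so
$$f(Q)\stackrel{\textbf{(RS)}}{=}f(\tau_ZQ)\stackrel{\textbf{(N)}}{=}\tau_Zf(Q).$$
Therefore $f(P)=f(Q)$ vanishes on $Z$, and $f(P)=\Maj(P)$.
\end{proof}

We finish by checking that none of the four axioms can be omitted.

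\begin{theorem}
\label{independence}
For each of the axioms \ax{N}, \ax{PO}, \ax{RS} and \ax{NV} there is a rule, on a suitable domain, which violates that axiom and satisfies the other three.
\end{theorem}
\begin{proof}
Each rule below differs from $\Maj$. By Theorem \ref{May}, it therefore suffices to verify the three axioms that it is meant to satisfy. On the domain $\{-1,0,1\}$, let $p$, $z$ and $q$ be the numbers of ballots equal to $1$, $0$ and $-1$.
\begin{enumerate}
\item \emph{Without} \ax{N}. On $\{-1,0,1\}$, put $\mu=p+z-q$ and
$$f_1(P):=\begin{cases}\sgn\mu&\text{if }p\geqslant1,\\ \Maj(P)&\text{if }p=0.\end{cases}$$
This rule satisfies \ax{PO} and \ax{NV}, and $f_1(1|0|{-1})=1$. If $p=0$ or $q=0$, then $f_1$ agrees with $\Maj$ on $P$, on all the $P^{-l}$ and on $T(P)$, so \ax{RS} holds at $P$. Let $p,q\geqslant1$. If $\mu<0$, then $T(P)$ contains $-1$ but not $1$. If $\mu=0$, it consists of $q$ entries $1$ and $q$ entries $-1$. If $\mu>0$, then $n\geqslant3$, and $T(P)$ contains at least one entry $1$ and at most one entry $-1$. In each case $f_1(T(P))=\sgn\mu$.

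\item \emph{Without} \ax{PO}. Let $f_2$ be the plurality rule over ballots on $\{-1,0,1\}^2$. It satisfies \ax{RS} and \ax{NV}, as noted in Section \ref{section:arrow}. It satisfies \ax{N} because each $\tau_Z$ permutes the nonzero ballots. It sends the ballots $(1,1)$ and $(1,-1)$ to $(0,0)$.

\item \emph{Without} \ax{RS}. On $\{-1,0,1\}$, let $f_3$ equal $1$ if $p>2q$, equal $-1$ if $q>2p$, and equal $0$ otherwise. It satisfies \ax{N}, \ax{PO} and \ax{NV}.

\item \emph{Without} \ax{NV}. On $D=\{(1,1),(-1,0)\}$, let $f_4$ return $(1,1)$ if and only if at least one voter casts $(1,1)$. It satisfies \ax{PO} and \ax{RS}. It satisfies \ax{N} because a sign reversal which maps a ballot of $D$ into $D$ fixes that ballot, and the outcome is always one of the ballots cast. \qedhere
\end{enumerate}
\end{proof}

We do not know whether \ax{N} can be dropped from Theorem \ref{May} when \ax{NV} is strengthened to the full continuity axiom of Smith and Young.

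\end{document}
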